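# A Dimension Threshold for Private Learning under Interpolation and an Inexact PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under interpolation and the Polyak–Łojasiewicz (PL) condition, private gradient descent with decaying noise reduces the empirical risk by a factor $\exp(-\tilde\Theta(n^2\epsilon^2/p))$, for $n$ samples and $p$ parameters. This guarantee is vacuous when $p>n^2\epsilon^2$. We show that this threshold applies to every $(\epsilon,\delta)$-private algorithm if the PL inequality is assumed only above a known loss level $\nu>0$, which is all that gradient descent needs. We consider smooth non-negative losses with a large constant condition number, $\epsilon\le1$, $\delta\lesssim1/n$ and $n\epsilon\gtrsim\ln(1/\delta)$, and we place no limit on computation. When $p$ is below $n^2\epsilon^2$ by logarithmic factors, risk $2\nu$ is attainable regardless of the initial loss. When $p\gtrsim n^2\epsilon^2$, the optimal risk lies between constant multiples of $\nu p^2/(n^2\epsilon^2(1+n\epsilon^2))$ and $\nu p^2/(n^2\epsilon^2)$. It therefore jumps by a factor $\Omega(\min\{n,n^2\epsilon^2\})$ at the threshold and then grows quadratically in $p$. The two bounds match for $\epsilon\le n^{-1/2}$, and the hard losses are convex and interpolate exactly. For population risk we give a non-convex example with exact interpolation and the exact PL condition: when $p\gtrsim n^3\epsilon^2$, no private algorithm can guarantee more than a constant-factor reduction of the initial risk.

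## 1 Introduction

Models trained on sensitive data often have far more parameters than training samples. This is a difficult setting for differential privacy, because the noise that hides one sample is spread over every parameter. Such models also tend to fit their training data, and one may hope that this structure offsets the cost of the dimension.

Classical analyses of private optimization give risk bounds polynomial in $p/(n^2\epsilon^2)$ (Bassily et al., 2014; Wang et al., 2017). Anonymous (2027) recently showed that, under interpolation and the PL condition, Noise-Decay DP-GD (ND-DP-GD) contracts the loss by $\exp(-\tilde\Theta(n^2\epsilon^2/p))$. This is a large gain when $p\ll n^2\epsilon^2$, but the range of useful dimensions is unchanged.

In this paper, we ask whether a better algorithm can extend that range. ND-DP-GD needs the PL inequality only above the loss it is trying to reach (Proposition 3.2). We therefore study losses satisfying
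$$\|\nabla\mathcal L(\mathbf w)\|^2\ge2\mu(\mathcal L(\mathbf w)-\nu).$$
On such losses, plain gradient descent reaches risk $2\nu$ in every dimension. We write $\Lambda$ for the smallest multiple of $\nu$ that a private algorithm can guarantee. Table 1 summarizes our bounds.

**Table 1: Bounds on $\Lambda$** for a fixed condition number $\kappa\ge500$, $\epsilon\le1$, $\delta\lesssim1/n$ and $n\epsilon\gtrsim\ln(1/\delta)$.

| Analysis | Bound | Range |
|---|---|---|
| Peter et al. (2024), via mean estimation | $\tilde\Omega(p/n^2)$ | $\epsilon=1$, $p\ge n^2$ |
| Theorem 3.3 | at most $2$ | $p\ln(2p)\ln(1/\delta)\lesssim n^2\epsilon^2$ |
| Theorem 3.1 | $\mathcal O(1+p^2/(n^2\epsilon^2))$ | every $p$ |
| Theorem 4.2 | $\Omega\big(p^2/(n^2\epsilon^2(1+n\epsilon^2))\big)$ | $p\gtrsim n^2\epsilon^2$ |

For example, let $\epsilon=1$ and $\delta=n^{-2}$. Privacy costs a factor of at most $2$ when $p\lesssim n^2/\ln^2n$, and a factor $\Omega(n)$ when $p\gtrsim n^2$. The known lower bound is only a constant at that point.

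Our hard instance is noiseless linear regression with a penalty for leaving the cube. The feature vectors agree on all but about $n^2\epsilon^2$ coordinates. This much disagreement prevents a private algorithm from finding any point of the cube that correlates with them. On the cube, however, the disagreement changes the loss very little, so the PL inequality holds down to a very low level.

Our contributions, in the parameter range of Table 1, are as follows:

- We give a private mechanism, not computationally efficient, with risk $\mathcal O(\nu(1+p^2/(n^2\epsilon^2)))$ in every dimension. Below the threshold, following it with ND-DP-GD gives risk $2\nu$, with no term depending on the initial loss.
- We prove that the threshold $p\approx n^2\epsilon^2$ is optimal up to logarithms, and that the quadratic growth in $p$ is necessary. Above the threshold this determines $\Lambda$ up to constants when $\epsilon\le n^{-1/2}$, and up to a factor $\mathcal O(n\epsilon^2)$ otherwise.
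- Anonymous (2027) leaves population risk open. We show that for non-convex losses it requires a number of samples polynomial in $p$, even with $\nu=0$. Without privacy, the sample size needed is independent of $p$.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $t_+=\max\{t,0\}$. The letters $c$ and $C$, without subscripts, denote positive absolute constants that may change between uses. The symbols $\lesssim$ and $\gtrsim$ hide suitable constants, and a tilde hides logarithmic factors.

**Organization.** Section 2 gives the setting. Section 3 presents the upper bounds and Section 4 the lower bound. Section 5 treats population risk. All proofs are in the appendices.

### 1.1 Related Work

**Private Optimization under Interpolation.** Asi et al. (2022) obtain near-exponential population rates for convex losses with interpolation and quadratic growth. Their corresponding lower bound is for pure privacy. Anonymous (2027) obtains the exponent $n^2\epsilon^2/p$ for empirical risk and allows non-convex losses. Without interpolation, Wang et al. (2017) and Menart et al. (2024) give polynomial rates under PL-type conditions.

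**Dimension Dependence on Easy Instances.** Exact structure, such as a subspace containing the data, can often be released with no dependence on the dimension (Singhal & Steinke, 2021). The work closest to ours asks what happens when the structure is inexact. For points of diameter $\Delta$ at an unknown location, the optimal squared error of a private mean is $\tilde\Theta(\Delta^2p/n^2)$ at $\epsilon=1$ (Tsfadia et al., 2022; Narayanan et al., 2022; Peter et al., 2024). Applied to the losses $\frac12\|\mathbf w-\mathbf x_i\|^2$, this gives the first row of Table 1. That rate is linear in $p$ and has no jump. Tsfadia (2024) gives related bounds for subspace estimation under a spectral gap.

**Techniques.** Our mechanism combines propose-test-release (Dwork & Lei, 2009) with the exponential mechanism (McSherry & Talwar, 2007), following Brown et al. (2021). Its score is of inverse-sensitivity type (Asi & Duchi, 2020). The lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015), with the arcsine prior of Tardos (2008) and the padding idea of Peter et al. (2024). Section 5 also borrows the use of unforgeable keys from Dwork et al. (2009), and random subsets of exponentially many directions from Feldman (2016).

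## 2 Background

We identify a dataset with its losses, $\mathcal D=(\ell_1,\dots,\ell_n)$. Each $\ell_i:\mathbb R^p\to[0,\infty)$ is $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz. The empirical risk is $\mathcal L=\frac1n\sum_i\ell_i$, and the dataset *interpolates* if $\mathcal L$ has a zero. Two datasets are adjacent if they differ by replacing one loss. Algorithms have unrestricted access to the losses. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/16]$.

**Definition 2.1 (Differential Privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(\mathcal D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal D')\in S]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $S$.

At step $t$, ND-DP-GD clips each gradient $\nabla\ell_i(\mathbf w_t)$ to norm at most $C_t=C_0q^t$. With $\tilde g_i^{(t)}$ denoting the clipped gradient, it sets
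$$\mathbf w_{t+1}=\mathbf w_t-\frac\eta n\Big(\sum_i\tilde g_i^{(t)}+\zeta^{(t)}\Big),\qquad\zeta^{(t)}\sim\mathcal N(0,C_t^2\sigma^2I_p).$$

**Theorem 2.2 (Privacy Guarantee, from Anonymous (2027), Theorem 3.7).** *With a public starting point and public hyperparameters, $T$ steps of ND-DP-GD are $(\epsilon,\delta)$-DP if $\sigma\ge\sqrt{32T\ln(1/\delta)}/\epsilon$.*

### 2.1 The Inexact PL Condition

**Definition 2.3.** The risk $\mathcal L$ is *$(\mu,\nu)$-PL* if $\|\nabla\mathcal L(\mathbf w)\|^2\ge2\mu(\mathcal L(\mathbf w)-\nu)$ for all $\mathbf w\in\mathbb R^p$. We write $\kappa=\beta/\mu$ and assume $\kappa\ge1$.

The case $\nu=0$ is interpolation together with the global PL condition. A positive $\nu$ covers PL losses whose minimum is at most $\nu$. It also covers interpolating losses for which $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$ is known only where $\mathcal L>\nu$. Conversely, Definition 2.3 implies the PL* inequality $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$ wherever $\mathcal L\ge2\nu$.

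**Definition 2.4 (Optimal Ratio).** Let $\beta$, $\mu$ and $\nu>0$ be public. Then $\Lambda$ is the infimum of the numbers $R$ for which some $(\epsilon,\delta)$-DP algorithm returns $\mathbf w$ with $\mathcal L(\mathbf w)\le R\nu$, with probability at least $3/4$, on every $(\mu,\nu)$-PL dataset.

Rescaling the losses and the parameter shows that $\Lambda$ depends on $\beta,\mu,\nu$ only through $\kappa$. Constant losses show that $\Lambda\ge1$.

We will also refer to the *Aiming* condition (Liu et al., 2023). It requires $\langle\nabla\mathcal L(\mathbf w),\mathbf w-\bar{\mathbf w}\rangle$ to be at least a constant times $\mathcal L(\mathbf w)$, where $\bar{\mathbf w}$ is the nearest zero of $\mathcal L$.

**Lemma 2.5 (Standard Estimates).** *(a) If $f\ge0$ is $\beta$-smooth, then $\|\nabla f\|^2\le2\beta f$ and $f(\mathbf w)\le2f(\mathbf w')+\beta\|\mathbf w-\mathbf w'\|^2$ for all $\mathbf w,\mathbf w'$.*

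*(b) If $\mathcal L$ is $(\mu,\nu)$-PL, then for every $\mathbf w$ there is $\mathbf w'$ with $\mathcal L(\mathbf w')\le\nu$ and $\|\mathbf w-\mathbf w'\|^2\le2\mathcal L(\mathbf w)/\mu$.*

*Proof.* See Appendix A. □

## 3 Empirical Risk Bounds without an Initial Loss Term

### 3.1 Stable Sublevel Sets and a Mechanism for Every Dimension

Under Definition 2.3, deleting a small fraction of the samples creates low-loss points only near existing ones. Our mechanism tests this property privately and then samples near the low-loss set.

Set
$$k=\lfloor n/(16\kappa)\rfloor,\qquad r=6\sqrt{\nu/\mu},\qquad\lambda=\epsilon k/(8r),\qquad G=\sqrt{\nu/(\beta p)}\;\mathbb Z^p.$$
For $\mathbf z\in G$, define the score and its sublevel sets by
$$s_{\mathcal D}(\mathbf z)=\min\Big\{|I|:\sum_{i\notin I}\ell_i(\mathbf z)\le3n\nu\Big\},\qquad G_t(\mathcal D)=\{\mathbf z\in G:s_{\mathcal D}(\mathbf z)\le t\}.$$
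The *margin* $\gamma(\mathcal D)$ is the largest $g\in\{1,\dots,2k\}$ such that $G_{2k-g}(\mathcal D)$ is nonempty and every point of $G_{2k+g}(\mathcal D)$ is within distance $r$ of it. If there is no such $g$, the margin is $0$.

**Algorithm 1: Tested Sublevel Sampling**

1. Draw $\xi$ from the Laplace distribution with scale $2/\epsilon$.
2. If $\gamma(\mathcal D)+\xi\le3k/2$ or $\gamma(\mathcal D)<k$, return $\mathbf 0$.
3. Otherwise return a sample from the density proportional to $e^{-\Phi_{\mathcal D}}$, where
$$\Phi_{\mathcal D}(\mathbf w)=\min_{\mathbf z\in G_{2k}(\mathcal D)}\Big\{\lambda\|\mathbf w-\mathbf z\|+\lambda\|\mathbf z\|+\frac\epsilon4s_{\mathcal D}(\mathbf z)\Big\}.\tag{1}$$

**Theorem 3.1 (Empirical Risk in Every Dimension).** *Suppose $\nu>0$ and $n\epsilon\ge C\kappa\ln(1/\delta)$. Algorithm 1 is $(\epsilon,\delta)$-DP on all datasets. If $\mathcal L$ is $(\mu,\nu)$-PL, then with probability at least $7/8$ its output satisfies*
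$$\mathcal L(\mathbf w)\le\Big(20+\frac{C\kappa^3p^2}{n^2\epsilon^2}\Big)\nu.\tag{2}$$

*Proof.* See Appendix B. □

A $(\mu,0)$-PL loss is $(\mu,\nu)$-PL for every $\nu>0$. So at these sample sizes, an empirical risk lower bound against unrestricted algorithms must allow $\nu>0$.

### 3.2 Constant Ratio below the Threshold

We next check that the guarantee of ND-DP-GD survives the relaxation in Definition 2.3.

**Proposition 3.2 (ND-DP-GD under Inexact PL).** *Let $\mathcal L$ be $(\mu,\nu)$-PL, and let $U>\nu>0$ be a public upper bound on $\mathcal L(\mathbf w_0)$. Set $\eta=1/\beta$, $q^2=1-1/(2\kappa)$ and $C_0=2\beta\sqrt{U/\mu}$. Let $T\le\lceil2\kappa\ln(U/\nu)\rceil$ be the least integer with $q^{2T}U\le\nu$, and let $\sigma=\sqrt{32T\ln(1/\delta)}/\epsilon$. If*
$$n\ge4\kappa\sigma\big(\sqrt p+\sqrt{2\ln(16T)}\big),\tag{3}$$
*then $\mathcal L(\mathbf w_T)\le2\nu$ with probability at least $15/16$.*

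*Proof.* See Appendix C. □

For fixed $\kappa$, condition (3) allows $\ln(U/\nu)$ to be as large as $\tilde\Theta(n^2\epsilon^2/p)$, which is the exponent of Anonymous (2027). Starting from the output of Algorithm 1 removes the dependence on the initial loss.

**Theorem 3.3 (Empirical Risk below the Threshold).** *If $n\epsilon\ge C\kappa\ln(1/\delta)$ and $n^2\epsilon^2\ge C\kappa^4p\ln(2p)\ln(1/\delta)$, then $\Lambda\le2$.*

*Proof.* See Appendix C. □

## 4 Empirical Risk above the Threshold

Both of our lower bounds use the following random sign matrix. Assume $n\epsilon\ge1$, and set
$$A=10^5,\qquad b=(An\epsilon)^2.$$
For an integer $d\ge100b$, let $\rho=b/d$ and draw $\theta_1,\dots,\theta_d$ independently. With probability $1-\rho$, $\theta_j$ is a uniform sign. Otherwise it has density $1/(\pi\sqrt{1-t^2})$ on $(-1,1)$. Given $\theta$, draw $X\in\{\pm1\}^{n\times d}$ with independent entries and $\mathbb E[x_{ij}\mid\theta]=\theta_j$.

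Let $J=\{j:|\theta_j|<1\}$, and let $\theta^\circ$ be $\theta$ with its coordinates in $J$ set to zero. Every row $\mathbf x_i$ agrees with $\theta^\circ$ outside $J$. By Chebyshev's inequality,
$$|J|\le2b\le d/50\quad\text{except with probability at most }1/b.\tag{4}$$

**Lemma 4.1 (Padded Fingerprinting).** *Let $\delta\le1/(An)$. If $M=M(X)\in[-1,1]^d$ is $(\epsilon,\delta)$-DP with respect to replacing a row, then $\mathbb P(\langle M,\theta^\circ\rangle\ge d/8)\le0.01$.*

*Proof.* See Appendix D. □

This is a version of Theorem 1.4 of Peter et al. (2024) that has no logarithmic loss and applies to weak correlation.

We now take $d=p$, write $Q=[-1,1]^p$, and define
$$\ell_i(\mathbf w)=\frac1{2p}\Big(\langle\mathbf x_i,\mathbf w\rangle-\frac p2\Big)^2+\frac12\operatorname{dist}(\mathbf w,Q)^2.\tag{5}$$
These losses are convex and $2$-smooth, and $\mathcal L(\mathbf 0)=p/8$.

**Theorem 4.2 (Empirical Risk Lower Bound).** *Suppose $n\epsilon\ge1$, $\delta\le c/n$ and $p\ge Cn^2\epsilon^2$. There is a level $\nu>0$, depending only on $n,p,\epsilon$, with*
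$$\nu\le C\,\frac{n^2\epsilon^2(1+n\epsilon^2)}{p^2}\,\mathcal L(\mathbf 0),$$
*such that every $(\epsilon,\delta)$-DP algorithm has a dataset of the form (5) on which:*

1. *the losses interpolate exactly, at a point of $Q$;*
2. *$\mathcal L$ is $(1/244,\nu)$-PL;*
3. *with probability at least $0.9$, the output satisfies $\mathcal L(\mathbf w)>\mathcal L(\mathbf 0)/4$.*

*Proof.* See Appendix E. □

By convexity, this instance also satisfies the Aiming condition with constant $1$. The algorithm knows the initial loss and a bounded set containing a solution, and it still cannot reduce the loss by a factor of $4$.

**Corollary 4.3 (Dimension Threshold).** *Fix $\kappa\ge500$, and suppose $\delta\le c/n$ and $n\epsilon\ge C\kappa\ln(1/\delta)$. If $p\ln(2p)\le c\,n^2\epsilon^2/(\kappa^4\ln(1/\delta))$, then $1\le\Lambda\le2$. If $p\ge Cn^2\epsilon^2$, then*
$$\frac{c\,p^2}{n^2\epsilon^2(1+n\epsilon^2)}\le\Lambda\le\frac{C\kappa^3p^2}{n^2\epsilon^2}.$$
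*In the second range $\Lambda\ge c\min\{n,n^2\epsilon^2\}$, and $\Lambda=\Theta(p^2/(n^2\epsilon^2))$ when $\epsilon\le n^{-1/2}$.*

*Proof.* Combine Theorems 3.1, 3.3 and 4.2. The hard instance has condition number $488$, and Definition 2.3 remains valid when $\mu$ decreases. □

## 5 Extension to Population Risk

Now let $\ell_1,\dots,\ell_n$ be independent draws from a distribution $P$, and let $\mathcal L_P=\mathbb E_{\ell\sim P}\,\ell$. Suppose that $\mathcal L_P$ is $(\mu,0)$-PL. By Lemma 2.5(a), a stochastic gradient step of size $\mu/\beta^2$ multiplies the expected risk by at most $1-\kappa^{-2}$ (see Bassily et al., 2018). Without privacy, one pass therefore gives exponentially small risk in every dimension.

Theorem 3.1 might suggest that private algorithms can also ignore the dimension when $\nu=0$. For population risk they cannot.

**Theorem 5.1 (Population Risk Lower Bound).** *Suppose $n\epsilon\ge1$, $\delta\le c/n$ and $p\ge Cn^3\epsilon^2$. For every $(\epsilon,\delta)$-DP algorithm there is a distribution $P$ over non-negative $30$-smooth losses, not necessarily convex, such that:*

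1. *the zeros of $\mathcal L_P$ form a nonempty affine subspace, on which every loss in the support vanishes;*
2. *$\mathcal L_P$ is $(1/120,0)$-PL and satisfies the Aiming condition with constant $1/30$ on all of $\mathbb R^p$;*
3. *with probability at least $0.9$ over the sample and the algorithm, $\mathcal L_P(\mathbf w)>\mathcal L_P(\mathbf 0)/320$.*

*Proof.* See Appendix F. □

The construction gives each column of $X$ its own block of $\mathcal O(n)$ coordinates. In that block, the solution set is the line through two secret unit vectors, one for each sign. A sample reveals the vector for its own sign. It also vanishes on many decoy lines through that vector, and $n$ samples are too few to eliminate them all. If the column is constant, the algorithm must therefore output a point near the revealed vector, which discloses the sign.

## 6 Conclusion

When the PL inequality holds above a level $\nu$, the guarantee of ND-DP-GD can be improved to risk $2\nu$ from any starting point. Its range of dimensions cannot be extended by more than logarithmic factors: past $p\approx n^2\epsilon^2$, every private algorithm loses a factor $\Omega(\min\{n,n^2\epsilon^2\})$, even on convex interpolating problems. For population risk with non-convex losses, a polynomial dependence on the dimension is unavoidable even under the exact assumptions.

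**Limitations and future work.** For $\epsilon\gg n^{-1/2}$, our bounds above the threshold differ by a factor of order $n\epsilon^2$, and we do not know which is tight. Theorem 4.2 does not cover the smaller class of losses that satisfy the exact PL inequality around a positive minimum. Algorithm 1 is not efficient and needs $\beta$, $\mu$ and $\nu$ as inputs. We also do not know whether $n^3\epsilon^2$ can be lowered to $n^2\epsilon^2$ in Theorem 5.1.

## References

Anonymous. Improving the empirical risk bound for private learning under interpolation. Under review at ICLR, 2027.

H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

H. Asi, K. Chadha, G. Cheng, and J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. *ICML*, 2022.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

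R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*, 2021.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

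C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

M. Menart, E. Ullah, R. Arora, R. Bassily, and C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. *ALT*, 2024.

S. Narayanan, V. Mirrokni, and H. Esfandiari. Tight and robust private mean estimation with few users. *ICML*, 2022.

N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. *COLT*, 2024. arXiv:2307.07604.

V. Singhal and T. Steinke. Privately learning subspaces. *NeurIPS*, 2021.

G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465, 2024.

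E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. *ICML*, 2022.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*, 2017.

## A Proof of Lemma 2.5

(a) Smoothness gives
$$0\le f\big(\mathbf w-\nabla f(\mathbf w)/\beta\big)\le f(\mathbf w)-\|\nabla f(\mathbf w)\|^2/(2\beta).$$
Hence $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz. Squaring the Lipschitz inequality gives the second claim.

(b) We follow Karimi et al. (2016). Assume $\mathcal L(\mathbf w)>\nu$ and run gradient flow from $\mathbf w$. While $\mathcal L>\nu$,
$$\frac d{dt}\sqrt{\mathcal L-\nu}=-\frac{\|\nabla\mathcal L\|^2}{2\sqrt{\mathcal L-\nu}}\le-\sqrt{\mu/2}\,\|\nabla\mathcal L\|.$$
This part of the path therefore has length at most $\sqrt{2\mathcal L(\mathbf w)/\mu}$. Either it reaches level $\nu$, or it converges to a limit while $\mathcal L-\nu$ decays exponentially. Take $\mathbf w'$ to be its endpoint or limit. □

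## B Proof of Theorem 3.1

For large $C$, the hypothesis gives $k\ge n/(32\kappa)\ge1$ and $e^{-\epsilon k/4}\le\delta$. Step 3 is reached only when $G_{2k}(\mathcal D)$ is nonempty. The minimum in (1) is then attained, because $G$ is a lattice. Since $\Phi_{\mathcal D}(\mathbf w)\ge\lambda\|\mathbf w\|$, the density is well defined.

### B.1 Privacy

Let $\mathcal D,\mathcal D'$ be adjacent. Adding the replaced index to $I$ shows that $|s_{\mathcal D}-s_{\mathcal D'}|\le1$. Thus $G_t(\mathcal D)\subseteq G_{t+1}(\mathcal D')$, and the same holds with the datasets exchanged. If $g\ge2$ satisfies the margin condition for $\mathcal D$, then $g-1$ satisfies it for $\mathcal D'$. So $|\gamma(\mathcal D)-\gamma(\mathcal D')|\le1$.

*Case 1: one margin is below $k$.* Then both are at most $k$. On each dataset the output is $\mathbf 0$ unless $\xi>k/2$, which has probability at most $\delta$. The two output laws are within total variation distance $\delta$.

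*Case 2: both margins are at least $k$.* Fix $\mathbf w$, and let $\mathbf z$ attain the minimum in (1) for $\mathcal D$.

If $s_{\mathcal D}(\mathbf z)<2k$, then $\mathbf z\in G_{2k}(\mathcal D')$, so $\Phi_{\mathcal D'}(\mathbf w)\le\Phi_{\mathcal D}(\mathbf w)+\epsilon/4$.

If $s_{\mathcal D}(\mathbf z)=2k$, the margin condition gives $\mathbf z'\in G_k(\mathcal D)\subseteq G_{k+1}(\mathcal D')$ within distance $r$ of $\mathbf z$. Using $\mathbf z'$ in (1),
$$\Phi_{\mathcal D'}(\mathbf w)\le\Phi_{\mathcal D}(\mathbf w)+2\lambda r-\frac{\epsilon(k-1)}4=\Phi_{\mathcal D}(\mathbf w)+\frac\epsilon4.$$

By symmetry $|\Phi_{\mathcal D}-\Phi_{\mathcal D'}|\le\epsilon/4$, so the normalized densities are within a factor $e^{\epsilon/2}$. The Laplace test contributes another factor $e^{\epsilon/2}$.

### B.2 The Margin of a PL Dataset

Every point of $\mathbb R^p$ is within $\sqrt{\nu/\beta}$ of $G$. By Lemma 2.5(a), every $\mathbf w'$ with $\mathcal L(\mathbf w')\le\nu$ is therefore within this distance of a grid point of risk at most $3\nu$. Such a grid point lies in $G_0(\mathcal D)$. By Lemma 2.5(b), $G_0(\mathcal D)$ is nonempty.

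Let $\mathbf z\in G_{4k}(\mathcal D)$, with deleted index set $I$. Take $\mathbf w'$ from Lemma 2.5(b) applied at $\mathbf z$. Then
$$\mathcal L(\mathbf z)\le3\nu+\frac1n\sum_{i\in I}\big(2\ell_i(\mathbf w')+\beta\|\mathbf z-\mathbf w'\|^2\big)\le5\nu+\frac{8k\kappa}n\mathcal L(\mathbf z)\le5\nu+\frac12\mathcal L(\mathbf z).$$
Hence
$$\mathcal L(\mathbf z)\le10\nu.\tag{B.1}$$
It follows that $\mathbf z$ is within $\sqrt{20\nu/\mu}+\sqrt{\nu/\beta}\le r$ of $G_0(\mathcal D)$. So $\gamma(\mathcal D)=2k$, and the test passes with probability at least $1-\delta\ge15/16$.

### B.3 Accuracy of the Sample

Let $\mathbf z(\mathbf w)$ be the minimizer in (1), with ties broken by a fixed enumeration of $G$. Each cell $\{\mathbf w:\mathbf z(\mathbf w)=\mathbf z\}$ is star-shaped about $\mathbf z$. Indeed, moving $\mathbf w$ a distance $u$ toward $\mathbf z$ lowers the cost of $\mathbf z$ by $\lambda u$, and lowers no other cost by more.

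Condition on the cell and on the direction of $\mathbf w-\mathbf z$. The radius then has density proportional to $u^{p-1}e^{-\lambda u}$ on an interval starting at $0$, so its mean is at most $p/\lambda$. By Markov's inequality, $\|\mathbf w-\mathbf z(\mathbf w)\|\le16p/\lambda$ with probability at least $15/16$. On this event, (B.1) and Lemma 2.5(a) give
$$\mathcal L(\mathbf w)\le20\nu+\beta\Big(\frac{128pr}{\epsilon k}\Big)^2.$$
Substituting $r^2=36\nu/\mu$ and $k\ge n/(32\kappa)$ proves (2). □

## C Proofs of Proposition 3.2 and Theorem 3.3

### C.1 Proof of Proposition 3.2

Let $U_t=q^{2t}U$, so that $C_t=2\beta\sqrt{U_t/\mu}$. A standard Gaussian vector in $\mathbb R^p$ has norm above $\sqrt p+u$ with probability at most $e^{-u^2/2}$. By a union bound and (3), with probability at least $15/16$,
$$\|\zeta^{(t)}\|/n\le C_t/(4\kappa)=\tfrac12\sqrt{\mu U_t}\quad\text{for all }t<T.$$

On this event we show by induction that $\mathcal L(\mathbf w_t)-\nu\le U_t$. This holds at $t=0$. Suppose it holds at some $t<T$. Since $U_t>\nu$, we have $\mathcal L(\mathbf w_t)\le2U_t$.

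Clipping moves a vector $g$ by $(\|g\|-C_t)_+\le\|g\|^2/(4C_t)$. By Lemma 2.5(a), it moves the average gradient by at most $\beta U_t/C_t=\frac12\sqrt{\mu U_t}$. The update is therefore
$$\mathbf w_{t+1}=\mathbf w_t-(\nabla\mathcal L(\mathbf w_t)+\mathbf e)/\beta,\qquad\|\mathbf e\|^2\le\mu U_t.$$
Smoothness and Definition 2.3 give
$$\mathcal L(\mathbf w_{t+1})-\nu\le\mathcal L(\mathbf w_t)-\nu-\frac{\|\nabla\mathcal L(\mathbf w_t)\|^2}{2\beta}+\frac{\|\mathbf e\|^2}{2\beta}\le\Big(1-\frac1\kappa\Big)U_t+\frac{U_t}{2\kappa}=U_{t+1}.$$
At $t=T$ this gives $\mathcal L(\mathbf w_T)\le2\nu$. □

### C.2 Proof of Theorem 3.3

Run Algorithm 1, and then run ND-DP-GD from its output, each with budget $(\epsilon/2,\delta/2)$. The composition is $(\epsilon,\delta)$-DP by Theorems 3.1 and 2.2.

Take $U$ to be the public bound (2) for the first stage. Since $n\epsilon\ge\kappa$, we have $U/\nu\le C\kappa p^2$, and so $T\le C\kappa\ln(2\kappa p)$. Condition (3) then holds if
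$$n^2\epsilon^2\ge C\kappa^3\ln(2\kappa p)\,\big(p+\ln(2\kappa)\big)\ln(1/\delta).$$
This follows from the hypothesis, because $\ln^2(2\kappa)\le C\kappa$. The total failure probability is at most $1/8+1/16<1/4$. □

## D Proof of Lemma 4.1

Let $S=\langle M,\theta^\circ\rangle$, and define
$$V_j=\frac{M_j(S-M_j\theta_j^\circ)}d\in[-1,1].$$
Then $V_j$ is a function of $M$ and of the coordinates of $\theta$ other than $j$. Moreover,
$$\langle V,\theta^\circ\rangle\ge S^2/d-1.\tag{D.1}$$
For $j\in J$ let $Z_{ij}=(x_{ij}-\theta_j)/\sqrt{1-\theta_j^2}$, and for $j\notin J$ let $Z_{ij}=0$. Given $\theta$, these variables are independent and centered, with variance $1$ for $j\in J$.

**The Fingerprinting Identity.** Let $g_j(t)=\mathbb E[V_j\mid\theta_j=t]$. It depends on $t$ only through the probability $\prod_i(1+tx_{ij})/2$ of column $j$, so it is a polynomial on $[-1,1]$. For $|t|<1$,
$$g_j'(t)=\mathbb E\Big[V_j\sum_i\frac{x_{ij}-t}{1-t^2}\;\Big|\;\theta_j=t\Big].$$
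Integrating against the prior gives
$$\sum_i\mathbb E[V_jZ_{ij}]=\frac\rho\pi\big(g_j(1)-g_j(-1)\big),\qquad\mathbb E[V_j\theta_j^\circ]=\frac{1-\rho}2\big(g_j(1)-g_j(-1)\big).$$
Therefore
$$\mathbb E\langle V,\theta^\circ\rangle=\frac{\pi(1-\rho)}{2\rho}\sum_i\mathbb E\langle V,Z_i\rangle.\tag{D.2}$$

**The Privacy Bound.** Fix $i$. Let $V'$ be computed in the same way as $V$, after resampling row $i$ given $\theta$. Put $Y=\langle V,Z_i\rangle$ and $Y'=\langle V',Z_i\rangle$. Both are bounded in absolute value by $\|Z_i\|_1$.

Condition on $\theta$ and on both datasets, and apply Definition 2.1 to the tails of the positive and negative parts of $Y$ and $Y'$. Integrating the tails and then removing the conditioning gives
$$\mathbb EY\le\mathbb EY'+(e^\epsilon-1)\mathbb E|Y'|+2\delta\,\mathbb E\|Z_i\|_1.$$
Given $\theta$, the vector $V'$ is independent of $Z_i$. So $\mathbb EY'=0$ and $\mathbb E(Y')^2\le\mathbb E|J|=b$. Also $\mathbb E\|Z_i\|_1\le b$ and $e^\epsilon-1\le2\epsilon$. Hence $\mathbb EY\le2\epsilon\sqrt b+2\delta b$.

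Combining this with (D.1), (D.2) and $\rho d=b$,
$$\mathbb E\frac{S^2}{d^2}\le\frac1d+\pi n\Big(\frac\epsilon{\sqrt b}+\delta\Big)\le\frac{1+2\pi}A\le\frac8A.$$
Markov's inequality gives $\mathbb P(S\ge d/8)\le512/A<0.01$. □

## E Proof of Theorem 4.2

Choose the constants so that $p\ge100b$ and $\delta\le1/(An)$. Draw $(\theta,X)$ with $d=p$, and let $E$ be the matrix with rows $\mathbf x_i-\theta$. Its columns outside $J$ vanish. Given $\theta$, its entries are independent, centered and bounded by $2$.

An $n\times m$ matrix with such entries has norm at most $C(\sqrt n+\sqrt m+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Together with (4), this gives an absolute constant $K$ for which the event
$$\mathcal E=\big\{|J|\le2b,\ \ \|E\|^2\le K(n+b)/2\big\}$$
has probability at least $0.99$. Set
$$\nu=\frac{Kb(1+b/n)}p.$$
Since $\mathcal L(\mathbf 0)=p/8$ and $b=A^2n^2\epsilon^2$, this level satisfies the stated bound. Assume $\mathcal E$ from now on, so that $|J|\le p/50$.

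### E.1 Interpolation

Every row has $\langle\mathbf x_i,\theta^\circ\rangle=p-|J|$. The point $\frac p{2(p-|J|)}\theta^\circ$ therefore lies in $Q$ and is a zero of every loss.

### E.2 The Inexact PL Condition

Let $\bar{\mathbf x}$ be the mean row, and define
$$t(\mathbf w)=\frac{\langle\bar{\mathbf x},\mathbf w\rangle-p/2}{\sqrt p},\qquad u(\mathbf w)=\operatorname{dist}(\mathbf w,Q),\qquad H=\{\mathbf v\in Q:t(\mathbf v)=0\}.$$
The function $t$ is affine and $1$-Lipschitz. Writing $\operatorname{Var}_i$ for the variance over a uniformly chosen row,
$$\mathcal L(\mathbf w)=\frac{t(\mathbf w)^2+u(\mathbf w)^2}2+\frac{\operatorname{Var}_i\langle\mathbf x_i,\mathbf w\rangle}{2p}.\tag{E.1}$$

*The loss is small on $H$.* For $\mathbf v\in H$, only the coordinates in $J$ affect $E\mathbf v$, and each is at most $1$ in absolute value. Hence
$$\mathcal L(\mathbf v)\le\frac{\|E\mathbf v\|^2}{2np}\le\frac{\|E\|^2|J|}{2np}\le\frac\nu2.\tag{E.2}$$

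*Points of small loss are near $H$.* Let $\mathbf v$ be the projection of $\mathbf w$ onto $Q$. Then $|t(\mathbf v)|\le|t(\mathbf w)|+u(\mathbf w)$. The cube has diameter $2\sqrt p$ and contains the points $\theta^\circ$ and $\mathbf 0$, where
$$t(\theta^\circ)\ge0.48\sqrt p,\qquad t(\mathbf 0)=-0.5\sqrt p.$$
Move from $\mathbf v$ toward whichever of these has the opposite sign of $t$. We reach $H$ within distance $2|t(\mathbf v)|/0.48\le5|t(\mathbf v)|$. By Cauchy–Schwarz and (E.1),
$$\operatorname{dist}(\mathbf w,H)\le5|t(\mathbf w)|+6u(\mathbf w)\le\sqrt{122\,\mathcal L(\mathbf w)}.\tag{E.3}$$

Convexity, (E.2) and (E.3) give $\mathcal L(\mathbf w)-\nu/2\le\|\nabla\mathcal L(\mathbf w)\|\sqrt{122\,\mathcal L(\mathbf w)}$. Whenever $\mathcal L(\mathbf w)>\nu$, it follows that
$$\|\nabla\mathcal L(\mathbf w)\|^2\ge\frac{(\mathcal L(\mathbf w)-\nu/2)^2}{122\,\mathcal L(\mathbf w)}\ge\frac{\mathcal L(\mathbf w)-\nu}{122}.$$
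So $\mathcal L$ is $(1/244,\nu)$-PL.

### E.3 The Risk of a Private Algorithm

Let $M$ be the projection onto $Q$ of the algorithm's output $\mathbf w$. It is $(\epsilon,\delta)$-DP as a function of $X$.

Suppose $\mathcal L(\mathbf w)\le\mathcal L(\mathbf 0)/4=p/32$. By (E.1), $|t(\mathbf w)|+u(\mathbf w)\le\sqrt{p/8}$. Since $\bar{\mathbf x}$ agrees with $\theta^\circ$ outside $J$,
$$\langle M,\theta^\circ\rangle\ge\langle M,\bar{\mathbf x}\rangle-|J|\ge\frac p2-\frac p{\sqrt8}-\frac p{50}\ge\frac p8.$$
By Lemma 4.1, this has probability at most $0.01$. Thus, with probability at least $0.98$, the event $\mathcal E$ holds and $\mathcal L(\mathbf w)>\mathcal L(\mathbf 0)/4$. By averaging, some fixed $(\theta,X)$ in $\mathcal E$ satisfies all three claims. □

## F Proof of Theorem 5.1

### F.1 The Loss on One Block

Let $N=1+10^4\cdot25^n$. Two independent uniform unit vectors in $\mathbb R^m$ have inner product above $0.01$ in absolute value with probability at most $2e^{-m/20000}$. By a union bound, for some $m=\mathcal O(n)$ there is a set $\mathcal K\subset\mathbb R^m$ of $N$ unit vectors whose pairwise inner products are at most $0.01$ in absolute value. We call them *keys*.

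For distinct keys $v,v'$, let $e=(v'-v)/\|v'-v\|$ and define
$$\Gamma_{v,v'}=\{z:|\langle z,e\rangle|>0.9\|z\|\},\qquad h_{v,v'}(z)=50\big(|\langle z,e\rangle|-0.9\|z\|\big)_+^2.$$
We use three facts.

**(i) For fixed $v$, the cones $\Gamma_{v,v'}$ are pairwise disjoint.** Their axes have inner products at most $1.03/1.98<0.53$ in absolute value, so they meet at angles above $57^\circ$. Each cone has half-angle below $26^\circ$.

**(ii) If $z\notin\Gamma_{v,v'}$, then $\|z\|\le2.5\operatorname{dist}(z,\mathbb Re)$.** Indeed, the squared distance is at least $0.19\|z\|^2$.

**(iii) The function $h=h_{v,v'}$ satisfies $0\le h(z)\le\|z\|^2/2$ and $\|\nabla h(z)\|\le5\|z\|$, and inside the cone $\|\nabla^2h\|\le28$.** To see this, put $g=|\langle z,e\rangle|-0.9\|z\|$. Inside the cone, $g\le0.1\|z\|$, $\|\nabla g\|^2\le0.19$ and $\|\nabla^2g\|\le0.9/\|z\|$. The gradient of $h$ is continuous and vanishes outside the cone. On the axis, $h(z)=\|z\|^2/2$.

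For a key $v$ and a list $\mathcal A\subseteq\mathcal K\setminus\{v\}$, define
$$\varphi_{v,\mathcal A}(y)=\frac12\|y-v\|^2-\sum_{v'\in\mathcal A}h_{v,v'}(y-v).$$
By (i) and (iii), this function is non-negative and $30$-smooth. It vanishes on the line through $v$ and $v'$ for every $v'\in\mathcal A$.

### F.2 The Distribution

Let $d=\lceil100b\rceil$. Choose the constants so that $p\ge dm$ and $\delta\le1/(An)$. Write $\mathbf w=(y_1,\dots,y_d)$ with $y_j\in\mathbb R^m$. The losses will not depend on any remaining coordinates.

Draw $\theta$ as in Section 4. Independently for each block, draw a uniform ordered pair $(v_j^+,v_j^-)$ of distinct keys. These choices define $P$. To draw a loss from $P$, proceed independently in each block:

1. Draw a sign $x_j$ with mean $\theta_j$.
2. Form a list $\mathcal A_j$ that contains $v_j^{-x_j}$, and that contains each key outside $\{v_j^+,v_j^-\}$ independently with probability $1/25$. We call these other keys *decoys*.

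The loss is $\ell(\mathbf w)=\sum_j\varphi_{v_j^{x_j},\mathcal A_j}(y_j)$. It vanishes on the affine subspace $\mathcal S$ on which each $y_j$ lies on the line through $v_j^+$ and $v_j^-$.

### F.3 The PL and Aiming Conditions

Let $\bar{\mathbf w}$ be the projection of $\mathbf w$ onto $\mathcal S$, and let $u_j$ be block $j$ of $\mathbf w-\bar{\mathbf w}$. Fix $j$ and condition on $x_j$. Put $v=v_j^{x_j}$, $v'=v_j^{-x_j}$ and $z=y_j-v$.

The vector $u_j$ is the component of $z$ orthogonal to the axis of $\Gamma_{v,v'}$. Hence $\langle z,u_j\rangle=\|u_j\|^2$. Inside that cone $\langle\nabla g,u_j\rangle=-0.9\|u_j\|^2/\|z\|$, so $\langle\nabla h_{v,v'}(z),u_j\rangle\le0$ everywhere.

By (i), at most one decoy has a cone containing $z$. If one does, then $z\notin\Gamma_{v,v'}$, and (ii) gives $\|z\|\le2.5\|u_j\|$. That decoy is in the list with probability $1/25$. By (iii),
$$\mathbb E\big\langle\nabla\varphi_{v,\mathcal A_j}(y_j),u_j\big\rangle\ge\|u_j\|^2-\frac{5\cdot2.5}{25}\|u_j\|^2=\frac12\|u_j\|^2.$$
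Summing over the blocks,
$$\langle\nabla\mathcal L_P(\mathbf w),\mathbf w-\bar{\mathbf w}\rangle\ge\tfrac12\|\mathbf w-\bar{\mathbf w}\|^2.\tag{F.1}$$
Integrating (F.1) along the segment from $\bar{\mathbf w}$ to $\mathbf w$, and using smoothness for the upper bound,
$$\tfrac14\|\mathbf w-\bar{\mathbf w}\|^2\le\mathcal L_P(\mathbf w)\le15\|\mathbf w-\bar{\mathbf w}\|^2.\tag{F.2}$$
So the zero set of $\mathcal L_P$ is exactly $\mathcal S$. Inequalities (F.1) and (F.2) also give $\|\nabla\mathcal L_P\|^2\ge\mathcal L_P/60$ and the Aiming condition with constant $1/30$. This proves claims 1 and 2 for every choice of $\theta$ and keys.

### F.4 The Second Key Stays Hidden

Run the algorithm on $n$ draws from $P$, and let $\mathbf w$ be its output. Condition on $\theta$ and fix $j\notin J$. All samples use the same key $v=v_j^{\theta_j}$ in this block. Let $I_j$ be the intersection of their $n$ lists.

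The other key $v'=v_j^{-\theta_j}$ lies in $I_j$, and every element of $I_j$ gives the observed lists the same likelihood. The blocks are independent. Therefore $v'$ is uniform on $I_j$, conditionally on the keys and lists of all samples and on $\mathbf w$.

Call the block *lucky* if $y_j-v\in\Gamma_{v,v'}$. By (i), this holds for at most one candidate $v'$. Since $|I_j|-1$ is binomial with parameters $N-2$ and $25^{-n}$,
$$\mathbb P(j\text{ is lucky})\le\mathbb E\frac1{|I_j|}\le\frac{25^n}{N-1}=10^{-4}.$$
By Markov's inequality, with probability at least $0.99$ at most $d/100$ blocks outside $J$ are lucky.

### F.5 Final Proof Assembly

Let $M_j=1$ if $y_j$ is at least as close to $v_j^+$ as to $v_j^-$, and let $M_j=-1$ otherwise. The signs of the $n$ samples form the matrix $X$ of Section 4. The keys and the decoy sets can be drawn independently of $(\theta,X)$. Once they are fixed, replacing a row of $X$ replaces one loss. So $M$ is an $(\epsilon,\delta)$-DP function of $X$.

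Suppose that $\mathcal L_P(\mathbf w)\le d/640$, that $|J|\le d/50$, and that at most $d/100$ blocks are lucky. By (F.2), $\sum_j\|u_j\|^2\le d/160$. Hence at most $d/10$ blocks have $\|u_j\|>1/4$.

At least $0.87d$ blocks therefore lie outside $J$, are not lucky, and have $\|u_j\|\le1/4$. In each of them, (ii) gives $\|y_j-v_j^{\theta_j}\|\le5/8$. Distinct keys are more than $1.4$ apart, so $M_j=\theta_j$. Thus
$$\langle M,\theta^\circ\rangle\ge0.74d\ge d/8.$$

By Lemma 4.1, (4) and Appendix F.4, we conclude that $\mathbb P(\mathcal L_P(\mathbf w)\le d/640)\le0.03$. By averaging, the same bound holds for some fixed $\theta$ and keys, and hence for a fixed $P$. Finally, $\varphi_{v,\mathcal A}(0)\le1/2$ gives $\mathcal L_P(\mathbf 0)\le d/2$, which proves claim 3. □
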